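# How much noise can imitation withstand? Sharp bounds on selection in games with many strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how strongly payoffs can influence the stochastic imitation dynamics of Cauvin (2023). We consider one population with $A$ strategies, net imitation rates bounded by $1$, and pairwise noise whose covariance has its eigenvalues between $\sigma^2$ and a fixed multiple of $\sigma^2$.

Suppose that $A\to\infty$ and $(\log A)/\sigma^2\to h\in(0,\infty)$. Whatever the game and the protocol, a strategy with vanishing initial share takes over with probability at most $p+o(1)$, where $-\log(1-p)-p=4h$. We construct games that attain this bound from the uniform state, under imitation of success and independent noise. In the same setting, a strategy that dominates all others by the largest admissible margin does strictly worse: its limiting probability solves the same equation with $2h$ in place of $4h$.

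For every finite $A$ and every $\sigma$, we also find, up to constant factors, the largest possible effect of payoffs on the share of a set of $k\le A/2$ strategies.

## 1 Introduction

Cauvin (2023) introduced imitation dynamics in which the rate of switching between each pair of strategies carries its own random perturbation. He proved that dominated strategies become extinct almost surely under mild noise, and that strict Nash equilibria are locally stable under any noise. He also paid particular attention to games with very many strategies.

These results do not say where a population that starts far from equilibrium ends up once the noise is no longer mild. This leads to our question:

*Up to what noise level can payoffs decide which strategy takes over?*

With two strategies, the answer is a variance comparable to the payoff differences. With $A$ strategies and nondegenerate pairwise noise, we show that it is larger by a factor of order $\log A$, and no more. At this critical scale we compute the optimal probability of selection over all games and protocols. Always giving the desired strategy the largest possible advantage turns out not to be optimal: from the uniform state, the best games tolerate exactly twice as much variance.

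### 1.1 Related works

Noise conditions for extinction and stability in stochastic replicator dynamics were given by Fudenberg and Harris (1992) and Imhof (2005). The works closest to ours are Mertikopoulos and Viossat (2016), on imitation with payoff shocks, and its extension by Cauvin (2023). The former show that dominated strategies may survive strong noise, and that under equal payoffs a strategy takes over with probability equal to its initial share. We measure how far payoffs can move this probability when the noise is pairwise.

Regularized learning behaves differently, since its stable faces do not depend on the noise level (Cauvin, Legacci and Mertikopoulos, 2025). All these works study a fixed game. We know of no earlier sharp bound on selection probabilities in these dynamics that is uniform over games.

Simplex-valued diffusions with antisymmetric pairwise noise also appear in Pearle (1979), Itoh, Mallows and Shepp (1998), and Guasoni and Mayerhofer (2026). Without payoffs, our dynamics are a diffusive analogue of exchange-driven growth with quadratic kernel, whose condensation was analyzed at mean-field level by Ben-Naim and Krapivsky (2003).

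Independent multiplicative noise concentrates $A$ equal masses in a time of order $\log A$. This is the freezing of the random energy model (Derrida, 1981), which Mallmin, Traulsen and De Monte (2025) applied to replicator equations, and it is the origin of our logarithm. Here, however, the speed of freezing depends on the state, which the game can steer.

### 1.2 Outline

Section 2 presents the model and two Lyapunov functions, and Section 3 states the results. The proofs are postponed to Section 4 (the bound for all games), Section 5 (the examples) and Section 6 (finite $A$). Section 7 lists open questions.

### 1.3 Notation and terminology

Let $\mathcal A$ be a set of $A\ge2$ strategies and $\mathcal X$ its simplex. For $S\subseteq\mathcal A$, put
$$x_S=\sum_{\alpha\in S}x_\alpha,\qquad Q_S(x)=\sum_{\alpha\in S}x_\alpha^2,\qquad Q=Q_{\mathcal A}.$$
The share of a distinguished strategy $\alpha^*$ is written $x_*$. We set $\ell=\log A$ and $\operatorname{logit}y=\log(y/(1-y))$. "With high probability" means with probability tending to $1$ as $A\to\infty$.

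For a continuous local martingale $N$ started at $0$ and $\mu,\delta,w>0$, we use the standard inequalities
$$\mathbb P\big(\exists t:\ N_t+\mu[N]_t\le-\delta\big)\le e^{-2\mu\delta},\qquad \mathbb P\big(\exists t:\ |N_t|\ge\delta,\ [N]_t\le w\big)\le2e^{-\delta^2/(2w)}.\tag{1.1}$$

## 2 Stochastic imitation dynamics

This section fixes our assumptions and proves two estimates that hold in every game.

### 2.1 The model

Let $r_{\alpha\beta}$ be Lipschitz conditional imitation rates, $\sigma_{\alpha\beta}$ Lipschitz diffusion coefficients, and $W_{\alpha\beta}$ possibly correlated Brownian motions. Set
$$g_{\alpha\beta}=r_{\beta\alpha}-r_{\alpha\beta},\qquad dB_{\alpha\beta}=\sigma_{\beta\alpha}(X)\,dW_{\beta\alpha}-\sigma_{\alpha\beta}(X)\,dW_{\alpha\beta}.$$
The dynamics of Cauvin (2023, Section 3.3) are
$$dX_\alpha=X_\alpha\sum_\beta X_\beta\,\big[g_{\alpha\beta}(X)\,dt+dB_{\alpha\beta}\big].\tag{SID}$$
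Initial states are always interior, so solutions remain interior (ibid., Proposition 3.3.4).

We call the dynamics **$(\sigma,\kappa)$-admissible**, for $\sigma>0$ and $\kappa\ge1$, if at every state
$$|g_{\alpha\beta}|\le1\qquad\text{and}\qquad\sigma^2\,\mathrm{Id}\preceq\Sigma\preceq\kappa\sigma^2\,\mathrm{Id},$$
where $\Sigma$ is the matrix of covariation rates of $(B_{\alpha\beta})_{\alpha<\beta}$. The first condition only fixes the unit of time: for rates bounded by $R$, replace $\sigma^2$ by $\sigma^2/R$. The protocol need not be monotone.

We study the probability that all strategies outside $S$ become extinct,
$$\pi_S(x)=\mathbb P_x\big(X_S(t)\to1\big),\qquad \pi_*=\pi_{\{\alpha^*\}}.$$

All our examples belong to the **standard model**. There, the game is a Lipschitz map $v:\mathcal X\to[0,1]^{\mathcal A}$, the protocol is imitation of success ($r_{\alpha\beta}=v_\beta$), and the $W_{\alpha\beta}$ are independent with $\sigma_{\alpha\beta}=\sigma/\sqrt2$. This model is $(\sigma,1)$-admissible and reads
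$$dX_\alpha=X_\alpha\big[(v_\alpha-\langle v,X\rangle)\,dt+dN_\alpha\big],$$
where, for $\alpha\neq\beta$,
$$d[N_\alpha]=\sigma^2(Q-X_\alpha^2)\,dt,\qquad d[N_\alpha,N_\beta]=-\sigma^2X_\alpha X_\beta\,dt,\qquad d[X_S]=\sigma^2Q_SQ_{S^c}\,dt.\tag{2.1}$$

In the constant game $v=\mathbf 1_S$, the process $X_S$ is a bounded submartingale with drift $X_S(1-X_S)$. It therefore converges to $0$ or $1$, and for every $t$,
$$\pi_S(x)=x_S+\mathbb E\int_0^\infty X_S(1-X_S)\,ds\ \ge\ \mathbb E X_S(t).\tag{2.2}$$

### 2.2 Two Lyapunov functions

Consider admissible dynamics with generator $\mathcal L$, and put $L_\alpha=\sum_\beta x_\beta g_{\alpha\beta}$. If $0\le u_\alpha\le x_\alpha$ and $U=\sum_\alpha u_\alpha$, then antisymmetry of $g$ gives
$$\Big|\sum_\alpha u_\alpha L_\alpha\Big|=\Big|\sum_{\alpha,\beta}u_\alpha(x_\beta-u_\beta)g_{\alpha\beta}\Big|\le U(1-U).\tag{2.3}$$
In particular, $\sum_\alpha x_\alpha L_\alpha=0$, $|L_\alpha|\le1-x_\alpha$ and $|\mathcal Lx_S|\le x_S(1-x_S)$.

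For convex $f$, the second-order part of $\mathcal Lf$ is at least
$$\frac{\sigma^2}2\sum_{\alpha<\beta}x_\alpha^2x_\beta^2\,(\partial_\alpha-\partial_\beta)^2f,\tag{2.4}$$
because it is the trace of $\Sigma$ against a positive semidefinite matrix. For concave $f$ it is at most (2.4).

The first lemma shows that diversity decays according to the **clock**
$$I(t)=\int_0^tQ(X(s))\,ds.$$
It uses fractional moments, a classical tool for multiplicative noise (Kahane and Peyrière, 1976).

**Lemma 2.1.** *For $\varepsilon\in(0,1)$, let $D_\varepsilon(x)=\sum_\alpha x_\alpha^{1-\varepsilon}-1$. Then $Q^{-\varepsilon}-1\le D_\varepsilon\le A^\varepsilon$ and*
$$\mathcal LD_\varepsilon\le(1-\varepsilon)\big(1-\tfrac12\varepsilon\sigma^2Q\big)D_\varepsilon.\tag{2.5}$$
*Hence $D_\varepsilon(X(t))\exp\{-t+\frac12\varepsilon(1-\varepsilon)\sigma^2I(t)\}$ is a supermartingale. If $\sigma^2\ge4/\varepsilon$, then for all $S$ and $x$,*
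$$|\pi_S(x)-x_S|\le5D_\varepsilon(x)/\varepsilon.\tag{2.6}$$

*Proof.* The bounds on $D_\varepsilon$ follow from Jensen's inequality. The first-order part of $\mathcal LD_\varepsilon$ is
$$(1-\varepsilon)\sum_\alpha(x_\alpha^{1-\varepsilon}-x_\alpha)L_\alpha\le(1-\varepsilon)D_\varepsilon.$$
By (2.4), the second-order part is at most $-\frac12\varepsilon(1-\varepsilon)\sigma^2\sum_\alpha x_\alpha^{1-\varepsilon}(Q-x_\alpha^2)$. This sum is at least $QD_\varepsilon$, which proves (2.5).

For (2.6), we may assume $D_\varepsilon(x)<\varepsilon/4$. Note that $1-Q\le D_\varepsilon/\varepsilon$. So while $D_\varepsilon\le\varepsilon/4$, we have $\max_\alpha X_\alpha\ge Q\ge3/4$ and $\mathcal LD_\varepsilon\le-\frac12(1-\varepsilon)D_\varepsilon$.

With probability at least $1-4D_\varepsilon(x)/\varepsilon$, the process $D_\varepsilon$ therefore stays below $\varepsilon/4$ and tends to $0$. On this event the initially largest strategy takes over. Its initial share is at least $1-D_\varepsilon(x)/\varepsilon$, and (2.6) follows. ∎

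The second function measures the mass held by strategies whose share exceeds about $1/\theta$. With $\psi(z)=z-\log(1+z)$, define
$$G_\theta(x)=\frac1\theta\sum_\alpha\psi(\theta x_\alpha),\qquad u_\alpha=\frac{\theta x_\alpha^2}{1+\theta x_\alpha},\qquad U=\sum_\alpha u_\alpha,\qquad V=\sum_{\alpha<\beta}u_\alpha u_\beta.$$
We have $0\le\psi(\theta x_\alpha)/\theta\le u_\alpha\le x_\alpha$. Hence $0\le G_\theta\le U\le1$ and $2V\ge U^2-Q$.

The next lemma shows that for large $\theta$ the noise can hardly decrease $G_\theta$.

**Lemma 2.2.** *We have $dG_\theta(X)=(a+b)\,dt+dM$, where $M$ is a martingale and*
$$b=\sum_\alpha u_\alpha L_\alpha,\qquad a\ge\frac\theta{2\kappa}\frac{d[M]}{dt}+\frac{\sigma^2}\theta V.$$

*Proof.* Let $w_\alpha=1/(1+\theta x_\alpha)$. Then $\partial_\alpha G_\theta=1-w_\alpha=u_\alpha/x_\alpha$ and $\partial_\alpha^2G_\theta=\theta w_\alpha^2$. This identifies the first-order part $b$. By (2.4), the second-order part satisfies
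$$a\ge\frac{\theta\sigma^2}2\sum_{\alpha<\beta}x_\alpha^2x_\beta^2(w_\alpha^2+w_\beta^2)=\frac{\theta\sigma^2}2\sum_{\alpha<\beta}x_\alpha^2x_\beta^2(w_\alpha-w_\beta)^2+\frac{\sigma^2}\theta V.$$
Finally, $d[M]/dt\le\kappa\sigma^2\sum_{\alpha<\beta}x_\alpha^2x_\beta^2(w_\alpha-w_\beta)^2$. ∎

## 3 The limits of selection

We first give exact results at the critical scale, and then a bound for all parameter values.

### 3.1 The critical scale

Let
$$\Phi(y)=-\log(1-y)-y,$$
an increasing bijection from $[0,1)$ to $[0,\infty)$.

In this subsection $A\to\infty$, and the dynamics and initial state depend on $A$. We call the initial states **balanced with share $y_0\in[0,1)$** if $x_*\ge1/A$, $x_*\to y_0$, and all other strategies have equal shares. Uniform states are balanced with share $0$.

**Theorem 3.1 (A dominant strategy).** *Consider the standard model with $v_{\alpha^*}=1$ and $v_\beta=0$ for $\beta\ne\alpha^*$, started from balanced states with share $y_0$. If $(\log A)/\sigma^2\to h\in(0,\infty]$, then the probability that all dominated strategies become extinct satisfies*
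$$\pi_*(x)\to\Phi^{-1}\big(\Phi(y_0)+2h\big),$$
*where $\Phi^{-1}(\infty)=1$.*

*Remark 3.2.* In this game, the perturbed payoffs of Cauvin (2023) are $\tilde v_\alpha=L_\alpha-\frac12\sigma^2(Q-x_\alpha^2)$. His Theorem 4.1.2 gives almost sure extinction for $\sigma^2<2$. For $\sigma^2>2$, his Theorem 5.1.5 makes every vertex stable, so the almost sure statement cannot be extended.

Theorem 3.1 shows that, from balanced states, extinction with high probability persists throughout the range $\sigma^2=o(\log A)$. The next theorem shows that no game or protocol can enlarge this range.

**Theorem 3.3 (The best possible game).** *Suppose $(\log A)/\sigma^2\to h\in(0,\infty)$. Let $y_0\in[0,1)$ and*
$$p^\star=\Phi^{-1}\big(\max\{\Phi(y_0),\,2h\}+2h\big).$$

*(a) Take any $(\sigma,\kappa)$-admissible dynamics, nonempty sets $S$ and initial states such that $|S|+\kappa=o(\log A)$ and $x_S\to y_0$. Then $\limsup\pi_S(x)\le p^\star$.*

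*(b) For any balanced states with share $y_0$, there are games in the standard model in which $\alpha^*$ is a strict Nash equilibrium and $\pi_*(x)\to p^\star$.*

*Remark 3.4.* The constant game is thus asymptotically optimal if and only if $\Phi(y_0)\ge2h$. From the uniform state, the optimum is $\Phi^{-1}(4h)$, whereas the constant game gives $\Phi^{-1}(2h)$. For $\sigma^2=2\log A$, these limits are approximately $0.948$ and $0.841$.

*Remark 3.5.* The following informal picture guides the proofs. A large crowd of rare strategies stays dispersed for $2h$ units of the clock $I$. After that, one strategy quickly takes over, chosen in proportion to its share. Moving a single strategy between shares $0$ and $y$ at full speed costs $\Phi(y)$ units of clock in either direction. This explains Theorem 3.1.

A better game first spreads a mass $y$ over a small group containing $\alpha^*$, and lets the noise pick a winner within the group. This lottery costs almost no clock. If $\alpha^*$ loses and $\Phi(y)<2h$, there is time to push the winner back down, disperse the population and try again. So $\alpha^*$ reaches share $\Phi^{-1}(2h)$ with its budget intact. Beyond that share, retreat is impossible.

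### 3.2 A non-asymptotic law

For $1\le k\le A/2$, define
$$\Delta=\min\left\{1,\ \frac{\sqrt{k+\log(1+A/\sigma^2)}}{\sigma},\ \frac{\sqrt{kA}}{\sigma^2}\right\}.$$

**Theorem 3.6.** *There are absolute constants $c,C>0$ such that the following hold for all $A\ge2$, all $\sigma>0$ and all $S$ with $1\le|S|=k\le A/2$.*

*(a) For all $(\sigma,\kappa)$-admissible dynamics, all initial states and all $t\ge0$,*
$$|\mathbb EX_S(t)-x_S|\le C\sqrt\kappa\,\Delta.$$
*In particular, $\pi_S(x)\le x_S+C\sqrt\kappa\,\Delta$.*

*(b) In the standard model with $v=\mathbf 1_S$, some initial state satisfies $\pi_S(x)\ge x_S+c\Delta$.*

*Remark 3.7.* For bounded $\kappa$, the largest possible effect of payoffs on $k$ strategies therefore vanishes exactly when $\sigma^2/(k+\log A)\to\infty$. In that regime, a strict equilibrium remains locally stable under monotone protocols, yet it is reached with probability at most its initial share plus $o(1)$.

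## 4 Proof of Theorem 3.3(a)

We bound what payoffs can achieve once retreat has become impossible.

Throughout this section, $(\log A)/\sigma^2\to h\in(0,\infty)$, $k=|S|$ and $k+\kappa=o(\log A)$. Take $\theta=\sigma\sqrt{k+\kappa}$ and $G=G_\theta$, so that
$$\theta/(k+\kappa)\to\infty,\qquad\theta/\sigma^2\to0.$$
By concavity of the logarithm, every set $S'$ of at most $k$ strategies satisfies
$$\min\Big\{G(x),\ \sum_{\alpha\in S'}u_\alpha\Big\}\ge x_{S'}-\omega,\qquad\omega:=\frac k\theta\log\Big(1+\frac\theta k\Big)\to0.\tag{4.1}$$

Let $p(z,\lambda)=\Phi^{-1}(\Phi(z)+\lambda)$, with $p(1,\lambda)=1$. This is the flow of the equation $\dot p=(1-p)/p$, whose right-hand side is smooth and decreasing on $(0,\infty)$. Hence $p$ is smooth on $(0,1]\times[0,\infty)$, and
$$p\ge z,\qquad0<\partial_zp\le1,\qquad z(1-z)\,\partial_zp=z^2\,\partial_\lambda p.\tag{4.2}$$

**Proposition 4.1.** *Fix $\varepsilon,y\in(0,1)$ and $0<\lambda<\Phi(y)$. Suppose the initial states satisfy*
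$$G(x)\ge y\qquad\text{and}\qquad D_\varepsilon(x)\,e^{-\varepsilon(1-\varepsilon)\sigma^2\lambda/2}\to0.\tag{4.3}$$
*Then $\pi_S(x)\le x_S\,p(y,\lambda)/y+o(1)$.*

Since the sequence of states is arbitrary, the conclusion is uniform on any sets of states on which (4.3) holds uniformly.

*Proof.* Define $y_1$ by $2\Phi(y_1)=\Phi(y)-\lambda$, and let $t_0=2\lambda/y_1^2$. Let $\tau$ be the first time at which $I=\lambda$, $G=y_1$ or $t=t_0$.

Call a process *negligible* if the integral of its absolute value over $[0,\tau]$ tends to $0$ in probability. We write $\mathrm{negl}$ for such processes, and $o_P(1)$ for random variables tending to $0$ in probability.

**Step 1: estimates on $b$ and $Q$.** Lemma 2.2 gives
$$\mathbb E\int_0^{t_0}V\,dt\le\frac{\theta(1+t_0)}{\sigma^2}\to0,$$
so $V$ and $\sqrt V$ are negligible. Moreover,
$$2V=\sum_\alpha u_\alpha(U-u_\alpha)\ge\big(U-\max_\alpha u_\alpha\big)^2,$$
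and $G\ge\max_\alpha u_\alpha-\omega$ by (4.1). Thus $0\le U-G\le\sqrt{2V}+\omega$. Using (2.3) and $Q\ge U^2-2V$, we obtain
$$|b|\le G(1-G)+\mathrm{negl},\qquad Q\ge G^2-\mathrm{negl}.\tag{4.4}$$

**Step 2: a one-sided chain rule.** Let $f(z,i)$ be a fixed $C^2$ function on $[y_1,1]\times[0,\lambda]$ with $\partial_zf\ge0$. We claim that
$$f(G_\tau,I_\tau)\ge f(G_0,0)+\int_0^\tau(b\,\partial_zf+Q\,\partial_if)\,dt-o_P(1),\tag{4.5}$$
where subscripts on $G$ and $I$ now denote time.

Suppose first that $\partial_zf\ge\eta>0$, and put $N=\int\partial_zf\,dM$. The terms of Itô's formula omitted from (4.5) are
$$N_\tau+\int_0^\tau a\,\partial_zf\,dt+\frac12\int_0^\tau\partial_z^2f\,d[M].$$
By Lemma 2.2 and $\theta/\kappa\to\infty$, their sum is at least $N_\tau+\mu[N]_\tau$ for some deterministic $\mu\to\infty$. Now (1.1) gives (4.5).

In general, apply this to $f+\eta z$. The additional error is at most $\eta(1+t_0)$, and $\eta$ is arbitrary.

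**Step 3: the clock runs out first.** Choose $\tilde\Phi\in C^2[y_1,1]$ equal to $\Phi$ on $[y_1,y]$, with $0\le\tilde\Phi'\le\Phi'$. Since $z(1-z)\Phi'(z)=z^2$, (4.4) gives $b\,\tilde\Phi'(G)+Q\ge-\mathrm{negl}$. Applying (4.5) to $f=\tilde\Phi(z)+i$ yields
$$\tilde\Phi(G_\tau)\ge\Phi(y)-\lambda-o_P(1)=2\Phi(y_1)-o_P(1).$$
Also, $\lambda\ge I_\tau\ge y_1^2\tau-o_P(1)$. So with high probability $G_\tau>y_1$ and $\tau<t_0$, which forces $I_\tau=\lambda$.

The supermartingale of Lemma 2.1 and (4.3) now show that $D_\varepsilon(X(\tau))\to0$ in probability. By (2.6) and the strong Markov property,
$$\pi_S(x)=\mathbb EX_S(\tau)+o(1).\tag{4.6}$$

**Step 4: the total growth due to payoffs.** Take $f(z,i)=\log z-\log p(z,\lambda-i)$. By (4.2), $f\le0$ and $\partial_zf\ge0$. By (4.2) and (4.4),
$$b\,\partial_zf+Q\,\partial_if=\frac bG+\frac{Q\,\partial_\lambda p-b\,\partial_zp}{p}\ge\frac bG-\mathrm{negl}.$$
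Since $f(G_0,0)\ge f(y,0)$, inequality (4.5) gives
$$\int_0^\tau\frac bG\,dt\le\log\frac{p(y,\lambda)}y+o_P(1).\tag{4.7}$$

**Step 5: from $G$ to $X_S$.** Define
$$\Lambda_t=\int_0^t\frac1{X_S}\sum_{\alpha\in S}X_\alpha L_\alpha\,ds.$$
Then $X_Se^{-\Lambda}$ is a positive local martingale, so $\mathbb E[X_S(\tau)e^{-\Lambda_\tau}]\le x_S$.

Fix $\eta>0$, and let $E$ be the event that $X_S>\eta$ throughout $[0,\tau]$. On $E$, for large $A$, (4.1) gives $\sum_{\alpha\in S}u_\alpha\ge\eta/2$. Hence $\sum_{\beta\notin S}u_\beta\le2V/\eta$, and
$$|U-X_S|\le\omega+\frac{2V}\eta,\qquad\Big|b-\sum_{\alpha\in S}X_\alpha L_\alpha\Big|\le\omega+\frac{2V}\eta.$$
Together with Step 1, this shows that $\Lambda_\tau=\int_0^\tau(b/G)\,dt+o_P(1)$ on $E$. By (4.7) and $X_S\le1$,
$$\mathbb E[X_S(\tau);E]\le x_S\,\frac{p(y,\lambda)}y+o(1).$$

Since $e^{-t}X_S$ is a supermartingale, stopping at the first time when $X_S\le\eta$ gives $\mathbb E[X_S(\tau);E^c]\le\eta e^{t_0}$. Insert both bounds in (4.6) and let $\eta\downarrow0$. ∎

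*Proof of Theorem 3.3(a).* Fix $\lambda>2h$. Choose $\varepsilon$ with $(1-\varepsilon)\lambda>2h$, and $y\in(y_0,1)$ with $\Phi(y)>\lambda$. Since $D_\varepsilon\le A^\varepsilon$, the second condition in (4.3) holds uniformly over all states.

For large $A$, (4.1) shows that $G$ enters $[y,1]$ on the event $X_S\to1$. At the entrance time we have $X_S\le y+\omega$, because either that time is $0$ or $G=y$. The strong Markov property and Proposition 4.1 give $\limsup\pi_S(x)\le p(y,\lambda)$.

Finally, let $\lambda\downarrow2h$ and $\Phi(y)\downarrow\max\{\Phi(y_0),2h\}$. ∎

## 5 Proofs of Theorem 3.1 and Theorem 3.3(b)

We work in the standard model. At first we allow the payoffs to be any progressively measurable process in $[0,1]^{\mathcal A}$, which we call a *schedule*. Section 5.4 converts schedules into games.

### 5.1 The logistic phase

Let $\mathcal B$ be a nonempty proper subset of $\mathcal A$, and let $Y=X_{\mathcal B}$. For a progressively measurable $\zeta(t)\in\{-1,0,1\}$, *pushing $\mathcal B$ with sign $\zeta$* means using the payoffs $\mathbf 1_{\mathcal B^c}$, $0$ or $\mathbf 1_{\mathcal B}$, respectively.

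**Lemma 5.1.** *Suppose $\ell/\sigma^2\to h\in(0,\infty]$, and fix $0<\lambda<2h$. There is $c>0$ such that the following holds for large $A$.*

*Assume $X_\beta(0)\le3/A$ for all $\beta\notin\mathcal B$. Push $\mathcal B$ with a sign that equals $-1$ for a total time of at most $\sqrt\ell$. Let $\tau$ be the first time at which $t=\ell^5$, $I=\lambda$ or $Y\ge1-1/\ell$. Then, with probability at least $1-A^{-c}$, for all $t\le\tau$,*
$$Q_{\mathcal B^c}\le A^{-c},\qquad\Big|\operatorname{logit}Y(t)-\operatorname{logit}Y(0)-\int_0^t\zeta\,ds\Big|\le A^{-c}.\tag{5.1}$$

*On this event, consider any subinterval of $[0,\tau]$ on which $\zeta\equiv1$ or $\zeta\equiv-1$. The increment of $I$ over it is at most the absolute increment of $\Phi(Y)$ plus $o(1)$. If $|\mathcal B|=1$, the two agree up to $o(1)$.*

*Proof.* Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)\lambda<2h$, and let $Z=\sum_{\beta\notin\mathcal B}X_\beta^{1+\varepsilon}$. Then $Q_{\mathcal B^c}\le Z$ and $Z(0)\le(3/A)^\varepsilon$. By (2.1), the drift of $Z$ is at most
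$$(1+\varepsilon)\big(\mathbf 1_{\{\zeta=-1\}}+\tfrac12\varepsilon\sigma^2Q\big)Z.$$
For small enough $c$ and large $A$, the supermartingale maximal inequality gives
$$\mathbb P\Big(\sup_{t\le\tau}Z\ge A^{-5c}\Big)\le A^{5c}(3/A)^\varepsilon\,e^{2\sqrt\ell+\varepsilon(1+\varepsilon)\sigma^2\lambda/2}\le A^{-5c}.$$

Next, Itô's formula gives
$$d\operatorname{logit}Y=\zeta\,dt+dN+(Y-\tfrac12)\,d[N],\qquad\frac{d[N]}{dt}=\frac{\sigma^2Q_{\mathcal B}Q_{\mathcal B^c}}{Y^2(1-Y)^2}.$$
Before $\tau$, the last quantity is at most $\sigma^2\ell^2Z$. Since $\sigma^2=O(\ell)$, we have $[N]_\tau\le A^{-4c}$ outside the exceptional event above. Now (1.1) proves (5.1).

For the last assertion, let $\bar y$ solve $\dot{\bar y}=\zeta\bar y(1-\bar y)$ with $\bar y(0)=Y(0)$. Then $\frac d{dt}\Phi(\bar y)=\zeta\bar y^2$. Both $y$ and $\Phi(y)$ are $1$-Lipschitz functions of $\operatorname{logit}y$, so replacing $\bar y$ by $Y$ changes them by at most $A^{-c}$. Finally, $\tau\le\ell^5$ and $Q\le Y^2+A^{-c}$, while $Q\ge Y^2$ if $|\mathcal B|=1$. ∎

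### 5.2 Proof of Theorem 3.1

**Lower bound.** Fix $0<\mu<\lambda<2h$, and apply Lemma 5.1 with $\mathcal B=\{\alpha^*\}$ and $\zeta\equiv1$. Let $t_1=O(\ell)$ be the time at which $\bar y$ reaches $p(x_*,\mu)$.

On the event (5.1), up to time $\tau\wedge t_1$, the clock is at most $\mu+o(1)$ and $Y$ stays bounded away from $1$. Hence $\tau>t_1$, and $X_*(t_1)\to p(y_0,\mu)$ in probability. By (2.2), $\liminf\pi_*(x)\ge p(y_0,\mu)$. Letting $\mu\uparrow2h$ proves the lower bound and settles the case $h=\infty$.

**Upper bound.** Let $h<\infty$ and take $\mu=2h-\eta$ with $\eta>0$ small. Let $t_2<t_1$ be the time at which $\bar y$ reaches $p(x_*,\eta)$. Then $t_1-t_2=O(1)$, and $I(t_1)-I(t_2)\to2h-2\eta$ in probability.

Choose $\varepsilon$ with $(1-\varepsilon)(2h+\eta)>2h$. Apply Markov's inequality to the supermartingale of Lemma 2.1 between times $t_2$ and $t_1$. With high probability,
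$$D_\varepsilon(X(t_1))\le\ell A^\varepsilon\exp\big\{-\tfrac12\varepsilon(1-\varepsilon)\sigma^2(2h-2\eta-o(1))\big\}.$$
Together with (4.1), this shows that with high probability $X(t_1)$ satisfies (4.3), with $y=p(y_0,\mu)-\eta$ and with $3\eta$ in place of $\lambda$. For small $\eta$ we have $\Phi(y)>3\eta$, so Proposition 4.1 yields
$$\limsup\pi_*(x)\le p(y_0,\mu)\,\frac{p(y,3\eta)}y.$$
The right-hand side tends to $p(y_0,2h)$ as $\eta\downarrow0$. ∎

### 5.3 Repeated lotteries

If $\Phi(y_0)\ge2h$, then Theorem 3.3(b) follows from Theorem 3.1. Assume from now on that $\Phi(y_0)<2h<\infty$.

Call a state *dispersed* if $Q(x)\le\ell^{-4}$ and $\min_\alpha x_\alpha\ge A^{-6}$. Payoffs can steer the population between any two such states.

**Lemma 5.2.** *Let $A$ be large, and let $x,z$ be dispersed. There is a deterministic schedule of duration $O(\ell)$ that, with probability at least $1-1/A$, leads from $x$ to a state $X$ with*
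$$\max_\alpha|\log(X_\alpha/z_\alpha)|\le2\ell^{-1/4}.$$

*Proof.* Put $x(t)=(1-\phi(t))x+\phi(t)z$, where $\phi$ runs from $0$ to $1$ according to
$$\dot\phi=\tfrac12\max\big\{\min(\phi,1-\phi),\,A^{-6}\big\}.$$
This takes time $O(\ell)$. Each $x_\alpha(t)$ is at least $A^{-6}$ and at least $\min(\phi,1-\phi)\,|z_\alpha-x_\alpha|$. Hence $|\dot x_\alpha(t)|\le x_\alpha(t)/2$, and $v_\alpha(t)=\frac12+\dot x_\alpha(t)/x_\alpha(t)$ is a schedule.

With $\xi_\alpha=N_\alpha-\frac12[N_\alpha]$, the solution is
$$X_\alpha(t)=\frac{x_\alpha(t)\,e^{\xi_\alpha(t)}}{\sum_\beta x_\beta(t)\,e^{\xi_\beta(t)}}.$$
As long as $\max_\alpha|\xi_\alpha|\le\ell^{-1/4}$, convexity of $Q$ gives $Q(X)\le2\ell^{-4}$. By (2.1), $[N_\alpha]=O(\ell^{-2})$ during this time. By (1.1), the probability that some $|\xi_\alpha|$ reaches $\ell^{-1/4}$ is at most $2A\exp(-c'\ell^{3/2})\le1/A$, for some constant $c'>0$. ∎

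Fix $y$ such that $\mu:=\Phi(y)$ lies in $(\Phi(y_0),2h)$. Fix $\eta>0$ with $\lambda:=\mu+2\eta<2h$.

Choose a set $\mathcal B\ni\alpha^*$ of size $m=\lceil\ell^4\rceil$, and put $H=\mathcal B\setminus\{\alpha^*\}$. Let $z$ spread mass $y$ evenly on $\mathcal B$ and mass $1-y$ evenly on its complement. For large $A$, the state $z$ is dispersed. Choose $c_1>0$ such that $2e^{-\sigma^2\eta/8}\le A^{-2c_1}$ for large $A$.

A *round* starts from a dispersed state and has three phases.

1. **Preparation.** Steer towards $z$ by Lemma 5.2.
2. **Lottery.** Restart the clock and use zero payoffs until $I=\eta$. Call the lottery *won* if $X_H\le A^{-c_1}$ at that time.
3. **Advance or retreat.** After a win, push $\mathcal B$ with sign $+1$ for time $\operatorname{logit}p(y,\mu)-\operatorname{logit}y$. Otherwise, push it with sign $-1$ for time $\operatorname{logit}y-\operatorname{logit}\ell^{-3}=O(\log\ell)$.

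Assume that the conclusion of Lemma 5.2 holds after phase 1. Apply Lemma 5.1 to phases 2 and 3 together, and work on its event (5.1).

During the lottery, $Y=y+o(1)$ and $Q\ge Y^2/m$, so the lottery lasts $O(\ell^4)$. Phase 3 adds at most $\mu+o(1)$ to the clock and keeps $Y\le p(y,\mu)+o(1)$. The round therefore ends before the stopping time of Lemma 5.1, and (5.1) holds throughout.

**The lottery is won with probability at least $y/(3m)$.** This estimate is conditional only on the outcome of phase 1. Let
$$J=\sum_{\beta\in H}\sqrt{X_*X_\beta}\ \ge\ \sqrt{X_*X_H}.$$
Under zero payoffs, (2.1) gives
$$\mathcal L\sqrt{x_*x_\beta}=-\frac{\sigma^2}8\big(2Q-x_*^2-x_\beta^2+2x_*x_\beta\big)\sqrt{x_*x_\beta}\le-\frac{\sigma^2Q}8\sqrt{x_*x_\beta}.$$
At the start of the lottery $J\le2$, so at its end $\mathbb EJ\le2e^{-\sigma^2\eta/8}\le A^{-2c_1}$. After a loss, $X_*\le\sqrt{X_*}\le A^{c_1/2}J$. Since $X_*$ is a martingale during the lottery, its final value satisfies
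$$\frac y{2m}\le\mathbb EX_*\le\mathbb P(\text{win})+A^{-c_1}.$$
This proves the claim for large $A$.

**After a win, the round ends with $X_*=p(y,\mu)+o(1)$.** The advance takes bounded time, and $e^{-t}X_H$ is a supermartingale. So $X_H\le A^{-c_1/2}$ at the end, except with probability $O(A^{-c_1/2})$. By (5.1), $Y=p(y,\mu)+o(1)$.

**After a loss, the round ends in a dispersed state.** By (5.1), the final state has $Q\le4\ell^{-6}+A^{-c}\le\ell^{-4}$.

At the start of the lottery, $\log X_\alpha\ge-\ell-O(1)$ for every $\alpha$. Over phases 2 and 3, payoffs change $\log X_\alpha$ by $O(\log\ell)$, and $[N_\alpha]$ increases by at most $\sigma^2\lambda\le2\ell$. By (1.1), no $N_\alpha$ changes by more than $3\ell$, except with probability $2A^{-5/4}$. Thus $\log X_\alpha\ge-5\ell-O(\log\ell)\ge-6\ell$ at the end.

**The full schedule.** If $x_*\le\ell^{-3}$, the balanced initial state is already dispersed. Otherwise, begin with a retreat of the group $\{\alpha^*\}$ from $x_*$ to $\ell^{-3}$. It uses at most $\Phi(y_0)+o(1)<\lambda$ units of clock, so it ends in a dispersed state with high probability, by the preceding argument.

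Then play rounds until a round with a won lottery has been completed, the state fails to be dispersed, or $\lceil\ell^5\rceil$ rounds have been played. Use zero payoffs from then on.

The exceptional events above have probability at most $A^{-c_2}$ per round, for some $c_2>0$. Moreover,
$$\ell^5A^{-c_2}\to0\qquad\text{and}\qquad\big(1-y/(3m)\big)^{\ell^5}\to0.$$
So with high probability the last round ends with $X_*=p(y,\mu)+o(1)=\Phi^{-1}(2\mu)+o(1)$.

Under zero payoffs, $X$ is a bounded martingale. Its limit is a vertex, because $\mathcal LQ=\sigma^2\sum_{\alpha\ne\beta}x_\alpha^2x_\beta^2$ has finite expected time integral. Hence
$$\mathbb P(X_*\to1)\ge\Phi^{-1}(2\mu)-o(1).$$
Letting $\mu\uparrow2h$ slowly with $A$ gives schedules with $\liminf\mathbb P(X_*\to1)\ge\Phi^{-1}(4h)$.

### 5.4 From schedules to games

It remains to remove the dependence of payoffs on the past. We average the schedule conditionally on the current state, in the spirit of Gyöngy (1986).

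We use the following fact from linear elliptic theory (Gilbarg and Trudinger, 2001, Theorems 6.14 and 8.33). On a closed ball, consider a uniformly elliptic operator with fixed smooth second-order coefficients, Lipschitz drift and no zeroth-order term. For fixed $C^3$ boundary data, the homogeneous Dirichlet problem has a solution that is $C^2$ up to the boundary. Its gradient has a bound that depends on the drift only through its supremum norm.

**Lemma 5.3.** *Fix $A$, $\sigma^2\ge8$, an initial state $x$, a schedule with solution $X$, and $\eta>0$. There is a game in the standard model in which $\alpha^*$ is a strict Nash equilibrium and $\pi_*(x)\ge\mathbb P(X_*\to1)-\eta$.*

*Proof.* Let $\chi=[x_*-10D_{1/2}]_+^4$. This function is continuous on $\mathcal X$, is $C^3$ in the interior, and equals $1$ at the vertex $\alpha^*$. By (2.6), $0\le\chi\le\pi_*$ in every game.

Use the coordinates $\log(x_\beta/x_*)$, $\beta\ne\alpha^*$. In these coordinates, the diffusion matrix is smooth and positive definite, and the drift is bounded and affine in the payoffs.

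Let $\tau$ be the exit time from a ball $\mathcal O$ centered at $x$. It has finite mean, and it tends to infinity almost surely with the radius. By Fatou's lemma, we can fix $\mathcal O$ so that
$$\mathbb E\chi(X(\tau))\ge\mathbb P(X_*\to1)-\eta/2.$$

Let $\nu$ be the expected occupation measure of $X$ before $\tau$. The Radon–Nikodym theorem gives a Borel map $\bar v:\mathcal O\to[0,1]^{\mathcal A}$ such that, for every bounded Borel $f$,
$$\mathbb E\int_0^\tau f(X(t))\,v(t)\,dt=\int f\,\bar v\,d\nu.$$
Choose Lipschitz games $v^j:\mathcal X\to[0,1]^{\mathcal A}$ converging to $\bar v$ in $L^1(\nu)$. Modify them outside $\overline{\mathcal O}$ to make $\alpha^*$ a strict equilibrium.

Let $w_j$ solve the Dirichlet problem for the generator of the game $v^j$, with boundary data $\chi$. The gradients of the $w_j$ are uniformly bounded. Itô's formula along the scheduled process gives
$$\mathbb E\chi(X(\tau))-w_j(x)=\int\sum_{\beta\ne\alpha^*}\big[(\bar v-v^j)_\beta-(\bar v-v^j)_{\alpha^*}\big]\,\partial_\beta w_j\,d\nu\ \longrightarrow\ 0.$$
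In the game $v^j$, the value $w_j(x)$ is the expectation of $\chi$ at the exit from $\mathcal O$. By the strong Markov property, it is at most $\pi_*(x)$. Taking $j$ large proves the lemma. ∎

Apply Lemma 5.3 with $\eta=1/A$ to the schedules of Section 5.3. The resulting games satisfy $\liminf\pi_*(x)\ge p^\star$, and part (a) gives the reverse inequality. This proves Theorem 3.3(b). ∎

## 6 Proof of Theorem 3.6

For the upper bound, we combine the functions $G_\theta$ over all scales $\theta$. For the lower bound, we show that the constant game acts almost deterministically for long enough.

### 6.1 The upper bound

Let $K=\max\{k,\kappa\}$, and define
$$\gamma(s)=s\,G_{Ks}(x),\qquad F(x)=\int_0^\infty e^{-\gamma(s)}\,ds=\int_0^\infty e^{-s}\prod_\alpha(1+Ksx_\alpha)^{1/K}\,ds,\qquad\rho=\frac1F.$$
The second expression shows that $F$ is smooth and can be differentiated under the integral. For $K=1$, it is the mean time of the first repetition in the birthday problem with law $x$ (Flajolet, Gardy and Thimonier, 1992).

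**Step 1: the size of $\rho$.** Since $\psi(z)\le z^2/2$, we have $\gamma(s)\le Ks^2Q/2$.

By convexity of $\psi$, every set $S'$ with $1\le|S'|\le k$ satisfies
$$\gamma(s)\ge\frac{|S'|}K\,\psi\Big(\frac{Ksx_{S'}}{|S'|}\Big)\ge\psi(sx_{S'}).$$
Thus $F\le2/x_{S'}$. Integrating the first bound, and using the second for $S$ and for singletons, we get
$$\rho^2\le KQ,\qquad x_S\le2\rho,\qquad Q\le2\rho.\tag{6.1}$$

We also have $x_S\le\sqrt{kQ}$ and $x_S(1-x_S)\le(1-Q)/2$. Treating $Q\le1/2$ and $Q\ge1/2$ separately gives
$$|\mathcal Lx_S|\le x_S(1-x_S)\le\min\big\{4\rho,\,2\sqrt{kQ}\big\}\,(1-Q).\tag{6.2}$$

**Step 2: the drift of $F$.** Apply Lemma 2.2 with $\theta=Ks$. Since $u_\alpha/x_\alpha$ increases with $x_\alpha$, Chebyshev's sum inequality gives
$$|b|\le\sum_\alpha u_\alpha(1-x_\alpha)\le U(1-Q).$$
Because $K\ge\kappa$, the quadratic variation term is absorbed by $a$, and
$$\mathcal Le^{-\gamma(s)}\le e^{-\gamma(s)}\Big[sU(1-Q)-\frac{\sigma^2}KV\Big].$$

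Now $\gamma'(s)=U$, so $\int e^{-\gamma}U\,ds=1$ and $\int e^{-\gamma}sU\,ds=F$. By Cauchy–Schwarz, $\int e^{-\gamma}U^2\,ds\ge\rho$. Since $2V\ge[U^2-Q]_+$, we obtain
$$\mathcal LF\le\frac{1-Q}\rho-\frac{\sigma^2}{2K}\Big[\rho-\frac Q\rho\Big]_+.\tag{6.3}$$

**Step 3: a combined Lyapunov function.** Write $D=D_{1/2}$. By (2.5),
$$\mathcal LD\le-\sigma^2QD/16\qquad\text{whenever }\sigma^2Q\ge8.\tag{6.4}$$
Define $\delta$ by $\sigma^2\delta^2=C_0\big(K+\log(1+A/\sigma^2)\big)$, and set
$$\Psi=\delta F+\frac{256}{\sigma^2\delta^2}\log(1+\delta D).$$
We have $D\le\sqrt A$ and $\log(1+\delta\sqrt A)\le\sigma\delta+1+\log(1+A/\sigma^2)$. So a large absolute constant $C_0\ge8$ makes the second term of $\Psi$ at most $1/4$ everywhere. Consequently,
$$\Psi\le\tfrac12\ \text{ if }\rho\ge4\delta,\qquad\Psi\ge1\ \text{ if }\rho\le\delta.\tag{6.5}$$

We claim that
$$\mathcal L\Psi\le-(1-Q)\,\rho/\delta\qquad\text{on }\{\rho\ge\delta\}.\tag{6.6}$$
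On this set, $\sigma^2Q\ge8$ by (6.1). Using (6.4), concavity of the logarithm and $D\ge Q^{-1/2}-1$, we get
$$\mathcal L\log(1+\delta D)\le-\frac{\sigma^2\delta}{16}\,\frac{QD}{1+\delta D}\le-\frac{\sigma^2\delta}{32}\,\frac{Q(1-Q)}{\sqrt Q+\delta}.$$
There are two cases.

- If $Q\ge\rho^2/2$, then $Q/(\sqrt Q+\delta)\ge\rho/4$. Hence $\mathcal L\Psi\le(1-Q)(\delta/\rho-2\rho/\delta)$.
- If $Q\le\rho^2/2$, then (6.3) and $\sigma^2\delta^2\ge8K$ give $\mathcal L\Psi\le\delta/\rho-2\rho/\delta$.

Both imply (6.6). By (6.2), the processes $\Psi$ and $4\delta\Psi\pm X_S$ are therefore supermartingales while $\rho\ge\delta$.

**Step 4: excursions.** Let $\tau_0$ be the first time when $\rho\ge4\delta$. Let $\tau_j'$ be the first time after $\tau_j$ when $\rho\le\delta$, and $\tau_{j+1}$ the next time when $\rho\ge4\delta$. By (6.5) and optional stopping, $\mathbb P(\tau_j<\infty)\le2^{-j}$.

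Outside the intervals $[\tau_j,\tau_j']$, we have $X_S\le8\delta$ by (6.1). Hence
$$X_S(t)\le8\delta+\sum_{j\ge0}\mathbf 1_{\{\tau_j\le t\}}\,X_S(t\wedge\tau_j').$$
On $\{\tau_j\le t\}$, the conditional expectation of $X_S(t\wedge\tau_j')$ at time $\tau_j$ is at most $X_S(\tau_j)+2\delta$. Also, $X_S(\tau_0)\le x_S+8\delta$, and $X_S(\tau_j)\le8\delta$ for $j\ge1$. Summing gives $\mathbb EX_S(t)\le x_S+28\delta$.

For the other direction, if $\rho(x)<4\delta$ then $x_S\le8\delta$. Otherwise $\tau_0=0$, and $X_S(\tau_0')\le2\delta$ when $\tau_0'$ is finite, so
$$\mathbb EX_S(t)\ge\mathbb EX_S(t\wedge\tau_0')-2\delta\ge x_S-4\delta.$$
Thus $|\mathbb EX_S(t)-x_S|\le28\delta$. As $K\le\kappa k$, this gives the second term in $\Delta$.

**Step 5: the third term.** If $\sigma^2\le8A$, the second term of $\Delta$ is at most three times the third, and nothing remains to prove.

If $\sigma^2\ge8A$, then (6.4) holds everywhere. Since $QD\ge\sqrt Q(1-Q)/2$, inequality (6.2) gives
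$$|\mathcal Lx_S|\le4\sqrt k\,QD\le-\frac{64\sqrt k}{\sigma^2}\,\mathcal LD.$$
Integrating and using $0\le D\le\sqrt A$ yields $|\mathbb EX_S(t)-x_S|\le64\sqrt{kA}/\sigma^2$.

The bound $1$ is trivial, and the statement about $\pi_S$ follows from Fatou's lemma. ∎

### 6.2 The lower bound

Let $v=\mathbf 1_S$ and $Y=X_S$. Start with mass $y\le1/4$ spread evenly on $S$, and the rest spread evenly on $S^c$. Then $Q_{S^c}(x)\le2/A$.

Given $T\le1/8$ and $q>Q(x)$, let $\tau$ be the first time at which $t=T$, $Q=q$ or $Y\in\{y/2,2y\}$. By (2.2),
$$\mathbb P(\tau=T)\ge\tfrac12\quad\Longrightarrow\quad\pi_S(x)-x_S\ge yT/8.\tag{6.7}$$

By (2.1), $\mathcal LQ\le(2+\sigma^2Q)Q$ and $\mathcal LQ_{S^c}\le\sigma^2QQ_{S^c}$. Hence
$$\mathbb EQ(X(\tau))\le Q(x)\,e^{1/4+\sigma^2qT},\qquad\mathbb EQ_{S^c}(X(t\wedge\tau))\le\frac2A\,e^{\sigma^2qt}.\tag{6.8}$$
The martingale part of $Y$ therefore has variance at most $\frac2A(e^{\sigma^2qT}-1)$ at time $\tau$. The integrated drift of $Y$ lies in $[0,y/4]$. So Chebyshev's inequality gives
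$$\mathbb P\big(Y(\tau)\in\{y/2,2y\}\big)\le\frac8{Ay^2}\big(e^{\sigma^2qT}-1\big).\tag{6.9}$$

**First choice of parameters.** Take
$$y=\frac14\min\Big\{1,\sqrt{\frac k{\min(\sigma^2,A)}}\Big\},\qquad q=\frac{264y^2}k,\qquad T=\min\Big\{\frac18,\frac{2^{-10}}{\sigma^2q}\Big\}.$$
Then $Ay^2\ge k/16$ and $Q(x)\le y^2/k+2/A\le q/8$. By (6.8) and (6.9), each of the two ways of stopping early has probability at most $1/4$. So (6.7) gives a gain of at least a constant times
$$\Delta_1=\min\big\{1,\ \sqrt k/\sigma,\ \sqrt{kA}/\sigma^2\big\}.$$
Put $n=A/\sigma^2$. If $\sigma\le1$, or if $n$ is at most an absolute constant $n_0$, then $\Delta=O(\Delta_1)$ and we are done.

**Second choice of parameters.** Suppose $\sigma\ge1$ and $n\ge n_0$. Take
$$y=\frac14\min\Big\{1,\frac{\sqrt{\log n}}\sigma\Big\},\qquad q=5y^2,\qquad T=\frac18.$$
For large $n_0$, we have $Ay^2\ge n/16$, $Q(x)<q$ and $e^{\sigma^2qT}\le n^{5/128}$.

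Reaching $Q=q$ while $Y\le2y$ requires $Q_{S^c}\ge y^2$. By (6.8) and (6.9), for large $n_0$,
$$\mathbb P(\tau<T)\le\frac{10}{Ay^2}\,e^{\sigma^2qT}\le160\,n^{-123/128}\le\frac12.$$
So (6.7) gives a gain of at least $y/64$. Since $\Delta=O(\Delta_1+y)$, one of the two choices proves part (b). ∎

## 7 Perspectives

Our upper bounds require the covariance of the pairwise noise to be nondegenerate. For $A\ge3$, this excludes noise that depends only on the source or only on the target strategy, as in Mertikopoulos and Viossat (2016). It would be interesting to know which feature of a singular covariance takes the place of $\log A$.

The optimal games of Theorem 3.3(b) are Lipschitz population games, and we have no bound on their Lipschitz constants. We do not know whether random matching in a symmetric two-player game can attain $\Phi^{-1}(4h)$ from the uniform state, or even exceed $\Phi^{-1}(2h)$.
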